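\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{H\hspace{-3pt}}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\def\R{\mathbb R}
\def\PP{\mathbb P}
\def\PE{\mathbb E}
\def\sE{\mathsf E}
\def\X{\mathsf X}
\def\tv{\mathsf d_{\mathrm{tv}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title[A square-root law for informed sampling]{A square-root law for informed sampling of nearly independent spike-and-slab posterior distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Informed samplers for Bayesian variable selection compute, in one sweep, the unnormalized posterior probabilities of a model and of its $d$ neighbors. We determine the worst-case number of sweeps needed to draw one sample when the log-posterior on $\{0,1\}^d$ is uniformly within $\epsilon\le 1$ of an affine function. No algorithm, whether Markovian or not, succeeds with at most $\epsilon\sqrt d/\log^6 d$ sweeps when this number is at least one, and $(1+\epsilon\sqrt d)\,d^{o(1)}$ sweeps suffice. For small $\epsilon$, the hard targets are exact model posteriors for a spike-and-slab prior and a smooth, strongly log-concave likelihood. A separate construction shows that algorithms which only use derivatives of the log-likelihood need order $\sqrt d/\log d$ evaluations in the worst case. This holds for a class of sparse product priors, even when the Hessian is within a fixed small distance of the identity, and it covers every sampler built on the forward-backward (Moreau-Yosida) approximation.
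\end{abstract}

\section{Introduction}\label{sec:intro}

A spike-and-slab posterior distribution carries one binary inclusion variable for each of its $d$ parameters. The Gibbs sampler visits these variables one at a time. Yet in many models a single pass over the data gives information on all of them, and much recent methodology tries to turn that information into a joint update. The hope is that, when the inclusion variables are only weakly dependent, the number of passes can be made almost free of the dimension.

Two kinds of information are used. The first is the gradient of the log-likelihood. Atchad\'e \cite{atchade} replaced the negative log-posterior by its forward-backward envelope. This makes the inclusion variables conditionally independent, so one gradient refreshes them all. That paper leaves open the trade-off between the accuracy of the approximation and the cost of sampling from it. Gradients also guide discrete moves in \cite{gwg,dlp}.

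The second kind is the exact posterior ratio between the current model and each of its neighbors. It drives the informed samplers of \cite{zanella,zr,lit}. The adaptive samplers of \cite{gls} use it to learn a proposal that is ideal for independent variables. For product targets, the scaling analysis of \cite{sds} shows that a locally balanced proposal can flip about $d^{2/3}$ variables per step.

For continuous targets the analogous hope has been realized. By \cite{openai}, a density $e^{-V}$ on $\R^d$ with $I_d\preceq\nabla^2V\preceq 2I_d$ and a known mode can be sampled to total variation error $1/10$ with $d^{o(1)}$ evaluations of $(V,\nabla V)$. Lower bounds for this setting are in \cite{chewi,zs}. For quadratic log-likelihoods, the decomposition of \cite{mw} reduces certain spike-and-slab posteriors to log-concave ones. See \cite{ywj,kstz} for other polynomial-time guarantees.

It is thus natural to ask whether weakly dependent inclusion variables can be sampled in $d^{o(1)}$ passes. The lower bounds we know of do not answer this. They hide a separate mode \cite{glr}, or add external noise to the oracle \cite{cbl}, or count parallel rounds for arbitrary discrete distributions \cite{agr}.

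\subsection{Main contribution}
We show that the answer is negative, and for informed samplers we find the exact exponent.

Call a distribution on $\{0,1\}^d$ \emph{nearly independent} if its log-density is uniformly within $\epsilon\le1$ of an affine function. A \emph{sweep} returns the unnormalized density at a point and at its $d$ neighbors. Let $Q_\star(d,\epsilon)$ be the smallest number of sweeps with which one algorithm can sample every such distribution to total variation error $1/4$. Theorems \ref{thm:lower} and \ref{thm:upper} show that, for large $d$ and $\epsilon\sqrt d\ge\log^6d$,
\begin{equation}\label{eq:intro}
\frac{\epsilon\sqrt d}{\log^6 d}\;\le\; Q_\star(d,\epsilon)\;\le\; C\,\epsilon\sqrt d\,(\log d)^5\,e^{C\epsilon\sqrt{\log d}} .
\end{equation}
So $Q_\star=d^{1/2+o(1)}$ for fixed $\epsilon$. For $\epsilon\le(\log d)^{-1/2}$ the two sides agree up to logarithmic factors.

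The lower bound allows exact real answers, arbitrary adaptation and unlimited computation. Its targets have no bottleneck, and $k$ sweeps estimate every coefficient of the affine part up to a sampling error of order $k^{-1/2}$. The obstruction is that these errors are correlated across variables, in a way that the algorithm cannot undo.

Our second result (Theorem \ref{thm:local}) concerns algorithms that see the likelihood only through its derivatives. For sparse product priors satisfying H\ref{H1} below, they need order $\sqrt d/\log d$ evaluations on some well-conditioned problems that one scan of the Gibbs sampler solves. This is a worst-case answer to the trade-off question of \cite{atchade}: no smoothing parameter makes the approximation both accurate and nearly dimension-free in cost.

The two lower bounds use different oracles and different examples. The examples are constructed for the purpose and are not regression likelihoods. We do not prove a matching upper bound for Theorem \ref{thm:local}.

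Section \ref{sec:post} describes the posterior distributions. Section \ref{sec:informed} treats informed sampling, and Section \ref{sec:fb} treats forward-backward approximations. Section \ref{sec:disc} lists what remains open. The proofs are in the Appendix.

\subsection{Notation}
We identify a model $\delta\in\{0,1\}^d$ with $x=2\delta-\mathbf 1\in\X=\{-1,1\}^d$. We write $x^i$ for $x$ with its $i$-th sign flipped, and $x^0=x$. Distances on $\X$ are Hamming distances. For $b\in\R^d$, $\nu_b$ is the product distribution on $\X$ proportional to $e^{\ip bx}$. Its mean is $\tanh b$, where scalar functions act on vectors componentwise. The Euclidean and operator norms are both written $\|\cdot\|$.

We set $\tv(\mu,\nu)=\sup_A|\mu(A)-\nu(A)|$. The $\beta$-metric $\mathsf d_\beta(\mu,\nu)$ is the supremum of $|\mu(h)-\nu(h)|$ over functions with $\|h\|_\infty+\mathrm{Lip}(h)\le1$, so that $\mathsf d_\beta\le2\tv$.

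Throughout, $L=\log d$. The letters $c,C$ denote positive absolute constants that may change from line to line. Asymptotic notation refers to $d\to\infty$ and is uniform in $\epsilon$ and in the algorithm. Algorithms are measurable, randomized and adaptive, and their query budget holds on every run.

\section{Nearly independent posterior distributions with sparse priors}\label{sec:post}

Let the components of $\theta\in\R^d$ be independent a priori, with a common law $\Pi_1$ that may depend on $d$. For a negative log-likelihood $\ell$, the posterior distribution is
\[\Pi_\ell(\mathrm d\theta)\propto e^{-\ell(\theta)}\,\Pi_1^{\otimes d}(\mathrm d\theta).\]
We work in units where $\nabla^2\ell$ is close to the identity, and we make the following assumption.

\begin{assumption}\label{H1}
There are constants $u>1$ and $u'>0$, not depending on $d$, such that
\[\Pi_1(\R\setminus[-1,1])\le d^{-u}\qquad\text{and}\qquad \Pi_1([\sqrt L,2\sqrt L])\ge d^{-u'}.\]
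\end{assumption}

\begin{remark}
The main example is $\Pi_1=(1-q)\,\mathsf{Dirac}(0)+q\,p(\theta)\mathrm d\theta$ with $q=d^{-u}$, as in \cite{atchade}, and a fixed Gaussian, Laplace or elastic-net slab $p$. Continuous relaxations with a sufficiently narrow spike also satisfy H\ref{H1}. When H\ref{H1} is assumed, $o(1)$ terms may depend on $u$ and $u'$.
\end{remark}

For $\epsilon\in(0,1]$, let $\mathcal F(\epsilon)$ be the set of functions on $\X$ of the form
\begin{equation}\label{eq:class}
f(x)=\ip bx+\xi(x),\qquad b\in\R^d,\qquad \max_{x\in\X}|\xi(x)|\le\epsilon .
\end{equation}
Let $\mathcal F_1(\epsilon)$ be the subset where $b$ can be taken in $[-1,1]^d$, and write $\pi_f\propto e^f$. By the perturbation argument of Holley and Stroock \cite{hs}, Gibbs samplers behave on these targets essentially as they do on product measures.

\begin{lemma}\label{lem:gibbs}
Let $f\in\mathcal F(\epsilon)$, and split the coordinates into $k$ blocks, possibly empty. One step of the random-scan block Gibbs sampler multiplies the Kullback-Leibler divergence to $\pi_f$ by at most $1-e^{-2\epsilon}/k$.
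\end{lemma}
\begin{proof}See the Appendix.\end{proof}

For small $\epsilon$, every member of $\mathcal F_1(\epsilon)$ arises from a small smooth perturbation of the normal means model.

\begin{proposition}\label{prop:real}
Let $\Pi_1=(1-q)\,\mathsf{Dirac}(0)+q\,p(\theta)\mathrm d\theta$ satisfy H\ref{H1}, with $q\le d^{-u}$. Let $d$ be large and $\epsilon\le1/8$. For every $f\in\mathcal F_1(\epsilon)$ there is $\ell\in C^\infty(\R^d)$ with $\|\nabla^2\ell-I_d\|\le C\epsilon$ everywhere, such that the model $(\mathbf 1\{\theta_i\ne0\})_{i\le d}$ has law exactly $\pi_f$ under $\Pi_\ell$.
\end{proposition}
\begin{proof}See the Appendix.\end{proof}

\section{The cost of informed sampling}\label{sec:informed}

A sweep at $x\in\X$ returns $f(x^0),f(x^1),\dots,f(x^d)$. Equivalently, it returns the value and the exact discrete gradient of $f$ at $x$. In this section the algorithm knows $d$ and $\epsilon$, and it learns about $f$ only through sweeps.

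\begin{theorem}\label{thm:lower}
Let $\epsilon\in(0,1]$ and $1\le Q\le\epsilon\sqrt d/\log^6d$. For every algorithm that makes at most $Q$ sweeps, there is $f\in\mathcal F_1(\epsilon)$ for which the law $\hat\pi$ of the output satisfies
\[\tv(\hat\pi,\pi_f)\ge1-o(1).\]
\end{theorem}
\begin{proof}See the Appendix.\end{proof}

The upper bound depends on $\sum_i\cosh^{-2}b_i$. This is the total variance of $\nu_b$, and it measures the number of variables whose inclusion is uncertain.

\begin{theorem}\label{thm:upper}
Let $d\ge2$, $\epsilon\in(0,1]$, $s\in(0,d]$, $\eta\in(0,1/2]$ and $\Lambda=\log(d/\eta)$. There is an algorithm that makes at most
\[C(1+\epsilon\sqrt s)\,\Lambda^5\,e^{C\epsilon\sqrt\Lambda}\]
sweeps and achieves $\tv(\hat\pi,\pi_f)\le\eta$ for every $f$ as in \eqref{eq:class} with $\sum_i\cosh^{-2}b_i\le s$.
\end{theorem}
\begin{proof}See the Appendix.\end{proof}

Taking $s=d$ gives \eqref{eq:intro}.

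\begin{remark}
\begin{enumerate}
\item Theorem \ref{thm:lower} can be applied to $s$ of the coordinates, with known and very negative $b_i$ on the others. So the exponent of $s$ in Theorem \ref{thm:upper} is also optimal for sparse posteriors.
\item One sweep suffices when $\epsilon=0$. A perturbation of size $d^{-1/2+c}$ already makes the cost polynomial.
\item The algorithm first learns a product proposal, in the spirit of \cite{gls}. It then uses that proposal on about $\epsilon\sqrt s$ blocks, one at a time.
\end{enumerate}
\end{remark}

\subsection{Idea of the lower bound}
Suppose that the $t$-th sweep returned $b+YV_t$, where $Y$ is a hidden Gaussian $d\times M$ matrix, $M$ is slightly larger than $Q$, and the $V_t\in\R^M$ are nearly orthogonal. Let $\bar V$ be the point of smallest norm in their affine hull. We can reflect any row of $Y$ across $\bar V^\perp$ and shift the corresponding $b_i$ so that no answer changes.

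The output $\hat x$ cannot follow these shifts. Hence $\hat x-\tanh b$ is correlated with $Y\bar V$, a vector whose squared norm is about $\epsilon^2d/Q$. A true sample has only about $M$ units of variance in the range of $Y$. The two are distinguishable when $\epsilon^2d/Q\gg M$.

The work lies in building a fixed bounded function $\xi$ whose exact discrete gradients behave in this way at all queried points, including adjacent ones. We use a Gaussian field of random Fourier features whose frequencies have a hidden factor structure.

\section{Application to forward-backward approximations}\label{sec:fb}

A \emph{local query} at $\theta$ returns $\ell(\theta)$ and all derivatives of $\ell$ at $\theta$. The prior is known, and any computation with it is free. The envelope of \cite{atchade} is
\[h_\gamma(\theta|\delta)=\min_{\vartheta\in\R^d}\Big[\ell(\theta)+\ip{\nabla\ell(\theta)}{\vartheta-\theta}+P(\vartheta|\delta)+\frac{\|\vartheta-\theta\|^2}{2\gamma}\Big],\]
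where $P(\cdot|\delta)$ is the negative log-prior in model $\delta$. One local query at $\theta$ determines $h_\gamma(\theta|\delta)$ and its gradient, for all $\delta$ and all $\gamma$. So the next result covers any sampler built on these envelopes, together with any correction step that uses local queries.

\begin{theorem}\label{thm:local}
There is an absolute constant $c_0>0$ with the following property. Assume H\ref{H1}, and let $\epsilon\in(0,1/2]$ and $1\le Q\le c_0\epsilon^2\sqrt d/\log d$. For every algorithm that makes at most $Q$ local queries, there is $\ell\in C^\infty(\R^d)$ with $\|\nabla^2\ell-I_d\|\le\epsilon$ everywhere such that:
\begin{enumerate}
\item the law $\hat\Pi$ of the output satisfies $\mathsf d_\beta(\hat\Pi,\Pi_\ell)\ge2-o(1)$;
\item $\Pi_\ell$ is within $o(1)$ in total variation of a product measure, and of the law produced by one systematic scan of the coordinatewise Gibbs sampler started at $0$.
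\end{enumerate}
\end{theorem}
\begin{proof}See the Appendix.\end{proof}

The theorem also limits other ways of smoothing the posterior.

\begin{corollary}
Assume H\ref{H1}, fix $\epsilon\in(0,1/2]$, and let $2\le D\le d^{O(1)}$. Suppose that to every smooth $\ell$ with $\|\nabla^2\ell-I_d\|\le\epsilon$ one attaches
\begin{itemize}
\item a function $V\in C^2(\R^D)$ with $V(0)=0$, $\nabla V(0)=0$ and $I_D\preceq\nabla^2V\preceq2I_D$;
\item a randomized decoding that maps the law proportional to $e^{-V}$ to within total variation $1/2$ of $\Pi_\ell$.
\end{itemize}
If the decoding and each evaluation of $(V,\nabla V)$ can be carried out with $k$ local queries, then $k\ge d^{1/2-o(1)}$.
\end{corollary}
\begin{proof}
By \cite{openai}, $D^{o(1)}$ evaluations of $(V,\nabla V)$ give a sample with total variation error at most $1/10$. After decoding, the error is at most $3/5$ and the cost is $kd^{o(1)}$ local queries. Apply Theorem \ref{thm:local}.
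\end{proof}

\section{Further Discussion}\label{sec:disc}

Near independence gives optimal mixing of the Gibbs sampler, but it does not let one replace $d$ single-site updates by $d^{o(1)}$ sweeps. Nearly dimension-free guarantees need more structure, such as a quadratic log-likelihood or few uncertain variables.

Three questions remain open. First, the function $\xi$ in Theorem \ref{thm:lower} is small but has high degree. The theorem says nothing about targets whose matrix of discrete second differences has small operator norm. Second, we prove no lower bound for algorithms that may use both sweeps and local queries. Third, we do not know whether the exponent in Theorem \ref{thm:local} is optimal for nearly independent posteriors.

\section{APPENDIX: Proof of the main results}

Besides the inequalities of Hoeffding and Bernstein, we use four standard facts. See \cite{vershynin} for (F1)--(F3) and \cite{odonnell} for (F4).
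\begin{itemize}
\item[(F1)] (Hanson-Wright.) For a standard Gaussian vector $g$ and a symmetric matrix $B$ with trace zero, $\PP(|g'Bg|>z)\le2\exp(-c\min(z^2/\|B\|_F^2,z/\|B\|))$.
\item[(F2)] With probability at least $1-2e^{-z^2/2}$, the singular values of a standard Gaussian $n\times k$ matrix, $n\geq k$, lie within $\sqrt k+z$ of $\sqrt n$.
\item[(F3)] (Sauer-Shelah.) Membership in $n$ given half-spaces of $\R^M$ takes at most $(n+1)^{M+1}$ patterns.
\item[(F4)] (Hypercontractivity.) For $h:\X\to\R$ and $1<p\le2$, the Fourier coefficients under the uniform measure satisfy $\big(\sum_{|S|=2}\hat h(S)^2\big)^{1/2}\le\|h\|_p/(p-1)$.
\end{itemize}

\subsection{Proof of Theorem \ref{thm:lower}}
We construct a random $f\in\mathcal F_1(\epsilon)$ and a random set $A\subset\X$. We always have $\pi_f(A)=1-o(1)$, while the output $\hat x$ lies in $A$ with probability $o(1)$ on average over $(f,A)$. This implies the theorem.

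By conditioning on its random seed, we may assume that the algorithm is deterministic. We may also assume that it makes exactly $Q$ sweeps, at distinct points $x_1,\dots,x_Q$. Take $d$ large, and set
\[M=\lceil QL^3\rceil,\qquad r=\lceil L\rceil,\qquad \lambda=\frac{\epsilon}{L^2},\qquad \kappa=\frac1{L\sqrt Q}.\]
Then $L^3\le M\le\sqrt d$ and $\lambda\ge d^{-1/2}$. A quantity is called \emph{negligible} if it is $O(d^{-n})$ for every fixed $n$.

\subsubsection{The random target}
Let $b_1,\dots,b_d$ be uniform on $[-1,1]$, and let $y_1,\dots,y_d$ have law $\mathbf N(0,I_M/(L^2M))$, all independent. Write $Y=(y_j)_{j\le d}$. By Gaussian tail bounds, the event
\[\mathcal Y=\Big\{\|y_j\|\le\frac2L\ \text{ and }\ |\ip{y_j}{y_k}|\le\frac1{L\sqrt M}\ \text{ for all }j\ne k\Big\}\]
has probability $1-o(1)$.

Given $Y$, define an auxiliary probability space, with expectation $\sE$, carrying the following variables.
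\begin{itemize}
\item $g\sim\mathbf N(0,I_M)$. Let $m_j$ be $\ip{y_j}g$ clipped to $[-1,1]$.
\item Signs $\omega_1,\dots,\omega_d$, independent given $g$, with conditional means $m_j$.
\item An independent phase $\varphi$, uniform on $[0,2\pi]$.
\end{itemize}
Given $(b,Y)$, let $W$ be an isonormal process over this space. That is, $W(\Phi)$ is centered Gaussian and linear in $\Phi$, and $W(\Phi)$, $W(\Phi')$ have covariance $\sE[\Phi\Phi']$. Put
\[\alpha(x)=\varphi+\frac\pi4\ip\omega x,\qquad G(x)=W(\sqrt2\cos\alpha(x)),\qquad H(x)=G(x)+Z(x),\]
where the $Z(x)$ are independent standard Gaussians. Let $\xi(x)$ be $\lambda H(x)$ clipped to $[-\epsilon,\epsilon]$, and let $f=\ip b\cdot+\xi$.

Since $\alpha(x^i)=\alpha(x)-\frac\pi2\omega_ix_i$, we have the key identity
\begin{equation}\label{eq:flip}
x_iG(x^i)=W(\sqrt2\,\omega_i\sin\alpha(x)).
\end{equation}
If $x$ and $x'$ differ exactly on the set $D$, then $e^{\mathrm i(\alpha(x)-\alpha(x'))}=\prod_{j\in D}\mathrm i\,\omega_jx_j$. So the covariance of $G$ given $Y$ is
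\begin{equation}\label{eq:K}
K(x,x')=\sE\cos(\alpha(x)-\alpha(x'))=\mathrm{Re}(\mathrm i^{|D|})\Big(\prod_{j\in D}x_j\Big)\,\sE\prod_{j\in D}m_j .
\end{equation}

\begin{lemma}\label{lem:cov}
The following hold on $\mathcal Y$.
\begin{enumerate}
\item If $|D|\ge r$, then $K(x,x')$ is negligible.
\item If $D=\{j,k\}$, then $K(x,x')+x_jx_k\ip{y_j}{y_k}$ is negligible.
\item If $|D|\notin\{0,2\}$, then $|K(x,x')|\le5/M$.
\item $\sE(m_j-\ip{y_j}g)^2$ is negligible for every $j$.
\end{enumerate}
\end{lemma}
\begin{proof}
Each $\ip{y_j}g$ is centered Gaussian with standard deviation at most $2/L$. It is therefore clipped with probability at most $2e^{-L^2/8}$, and (4) follows by Cauchy-Schwarz.

For (1), keep $r$ factors in \eqref{eq:K} and bound the others by one. H\"older's inequality gives $|K|\le(2\sqrt r/L)^r$, which is negligible.

Now let $n=|D|<r$. By H\"older's inequality, $\sE\prod_{j\in D}\ip{y_j}g^2\le(8n/L^2)^n\le1$. So by Cauchy-Schwarz, removing the clipping changes $\sE\prod_{j\in D}m_j$ negligibly. This gives (2). For odd $n$, $K=0$. For even $n\ge4$, Wick's formula bounds the unclipped moment by
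\[(n-1)!!\,(L\sqrt M)^{-n/2}\le(2/\sqrt M)^{n/2}\le4/M.\]
Together with (1), this proves (3).
\end{proof}

\subsubsection{The test}
For $v\in\R^M$, define $w(v)\in\{-1,0,1\}^d$ by
\[w_i(v)=\mathrm{sign}\ip{y_i}v\cdot\mathbf 1\big\{|\ip{y_i}v|\ge\kappa,\ \ |b_i-\lambda\ip{y_i}v|\le1\big\},\]
and set
\[A=\big\{x\in\X:\ \ip{w(v)}{x-\tanh b}>-\sqrt{6dML}\ \text{ for all }v\in\R^M\big\}.\]
The set $A$ depends only on $(b,Y)$. The vector $w(v)$ is determined by the membership of $v$ in $4d$ half-spaces, so by (F3) it takes at most $e^{2ML}$ values. By Hoeffding's inequality, each value excludes a set of $\nu_b$-probability at most $e^{-3ML}$. Since $\pi_f\le e^2\nu_b$, we get $\pi_f(A)\ge1-e^{2-ML}$.

It remains to show that $\PP(\hat x\in A)=o(1)$.

\subsubsection{The clipping is not seen}
From now on, run the algorithm on the unclipped function $\ip b\cdot+\lambda H$. Let $\mathcal B$ be the event that $|H|\le L^2$ at every point evaluated in this run. On $\mathcal B$ the run coincides with the run on $f$.

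Fix $b$ and $Y\in\mathcal Y$. Let $\mathcal B_t$ be the event that $|H|\le L^2$ at all points within distance $r+1$ of $\{x_1,\dots,x_t\}$. Condition on the first $t-1$ answers, and suppose that the values of $H$ behind them are bounded by $L^2$.

Consider a point $z$ within distance $r+1$ of $x_t$ but of no earlier query. It is at distance more than $r$ from every point evaluated so far. There are at most $d^2$ such evaluated points, and the covariance matrix of $H$ on them dominates the identity. So by Lemma \ref{lem:cov}(1), $H(z)$ is conditionally Gaussian with mean in $[-1,1]$ and variance at most $2$. Hence
\[\PP(\mathcal B_{t-1}\setminus\mathcal B_t\,|\,b,Y)\le2(d+1)^{r+1}e^{-(L^2-1)^2/4},\]
which is negligible. Since $\mathcal B_Q\subset\mathcal B$, we obtain $\PP(\mathcal Y\cap\mathcal B)=1-o(1)$.

\subsubsection{Removing the adaptivity}
Join two indices $t,t'$ when $x_t$ and $x_{t'}$ are within distance $r+1$. Call the connected components \emph{clusters}. The \emph{shape} $\sigma$ of $(x_1,\dots,x_Q)$ consists of the partition into clusters and the differences $x_t-x_{t'}$ within each cluster. It does not record where the clusters are.

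A shape is determined by a rooted spanning forest and the differences along its edges. So there are at most $((Q+1)(2d+1)^{r+1})^Q$ shapes. Let $J$ be the union of the supports of all the differences in $\sigma$. Then $|J|\le(r+1)Q$.

Let $a$ range over $(d^{-10}\mathbb Z\cap[-d,d])^Q$. There are at most $e^{3QL^2}$ pairs $(\sigma,a)$. For each pair we define an experiment $\PP_{\sigma,a}$ in which all the noise is drawn in advance.

Draw $(b,Y)$ as before. Give each cluster of $\sigma$ its own conditionally independent copy of $W$, and write $W_t$ for the copy of the cluster containing $t$. Put
\[\alpha_t=\varphi+\frac\pi4\ip\omega{x_t-x_{t_0}},\]
where $t_0$ is the first index in that cluster and the difference is read from $\sigma$. Thus $\alpha_t$ involves only $\varphi$ and $(\omega_j)_{j\in J}$. With independent standard Gaussians $Z_{t,i}$, define
\begin{align*}
V_t&=W_t(\sqrt2\,g\sin\alpha_t)\in\R^M,\\
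U_{t,0}&=W_t(\sqrt2\cos\alpha_t)+Z_{t,0},\\
U_{t,j}&=W_t(\sqrt2\,\omega_j\sin\alpha_t)+Z_{t,j}&&(j\in J),\\
N_{t,i}&=W_t(\sqrt2(\omega_i-m_i)\sin\alpha_t)+Z_{t,i}&&(i\notin J),\\
U_{t,i}&=\ip{y_i}{V_t}+N_{t,i}&&(i\notin J).
\end{align*}
Here and below, $i\notin J$ means $i\in\{1,\dots,d\}\setminus J$.

Now run the algorithm. When it makes its $t$-th sweep, at whichever point $x_t$ it chooses, answer
\begin{equation}\label{eq:ideal}
a_t+\lambda U_{t,0}\ \text{ at }x_t,\qquad\qquad a_t+x_{t,i}(\lambda U_{t,i}-2b_i)\ \text{ at }x_t^i .
\end{equation}
A point that was evaluated earlier keeps its earlier value. In this experiment the queries need not have shape $\sigma$.

\begin{lemma}\label{lem:dom}
$\displaystyle\PP(\{\hat x\in A\}\cap\mathcal Y\cap\mathcal B)\le2\sum_{\sigma,a}\PP_{\sigma,a}(\{\hat x\in A\}\cap\mathcal Y)$.
\end{lemma}
\begin{proof}
Fix $b$ and $Y\in\mathcal Y$. Consider a list of answers in $\mathcal B$. It determines the queries $x_t$, their shape $\sigma$, and the output. Let $a_t$ be the grid point nearest to $\ip b{x_t}$. It suffices to show that the density of this list under $\PP$ is at most twice its density under $\PP_{\sigma,a}$.

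Label each evaluated point by the first pair $(t,i)$ at which it appears as $x_t^i$. Let $n\le d^2$ be the number of labels. Under $\PP$, the answers have the form \eqref{eq:ideal}, with $\ip b{x_t}$ in place of $a_t$ and with
\[\tilde U_{t,0}=H(x_t),\qquad \tilde U_{t,i}=x_{t,i}H(x_t^i)\]
in place of $U$. In both experiments, the labels used and the signs $x_{t,i}$ are determined by earlier answers. By the chain rule, the two densities are therefore
\[\lambda^{-n}\phi_{\tilde\Sigma}(\tilde z)\qquad\text{and}\qquad\lambda^{-n}\phi_\Sigma(z).\]
Here $\phi_\Sigma$ is the centered Gaussian density with covariance $\Sigma$. The matrices $\tilde\Sigma$ and $\Sigma$ are the covariances of $\tilde U$ and $U$ on the labels, with the queries held fixed. The vectors $\tilde z$ and $z$ are the noise values that produce the given answers. They satisfy $\|\tilde z\|_\infty\le L^2$ and $\|z-\tilde z\|_\infty\le d^{-9}$.

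The entries of $\tilde\Sigma-\Sigma$ are negligible. Across clusters this is Lemma \ref{lem:cov}(1), because the points involved are at distance at least $r$. Within a cluster, use \eqref{eq:flip} and note that $\alpha(x_{t_0})$ is uniform modulo $2\pi$ and independent of $(g,\omega)$. It can thus be replaced by $\varphi$. The only remaining difference is that, for $i\notin J$, $\omega_i$ is replaced by $\omega_i-m_i+\ip{y_i}g$. This is covered by Lemma \ref{lem:cov}(4).

Both matrices dominate $I_n$. Hence their log-determinants and their inverses differ negligibly. Moving from $\tilde z$ to $z$ changes the exponent by $O(nL^2d^{-9})$. The ratio of the two densities is therefore $1+o(1)$.
\end{proof}

\subsubsection{The latent vectors}
Fix $(\sigma,a)$ and work under $\PP_{\sigma,a}$. Let $E\subset\R^M$ be the orthogonal complement of $\{y_j:j\in J\}$, so that $\dim E\ge0.9M$. Let $P_E$ be the orthogonal projection onto $E$. Let $\bar V$ be the point of smallest norm in the affine hull of $P_EV_1,\dots,P_EV_Q$. Then
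\begin{equation}\label{eq:Vbar}
\ip{V_t}{\bar V}=\|\bar V\|^2\quad(t\le Q),\qquad\qquad\ip{y_j}{\bar V}=0\quad(j\in J).
\end{equation}

\begin{lemma}\label{lem:latent}
The event $\mathcal G=\{1/8\le Q\|\bar V\|^2/M\le6\}$ satisfies $\PP_{\sigma,a}(\mathcal Y\setminus\mathcal G)\le e^{-cM}$.
\end{lemma}
\begin{proof}
In this proof, $(x_t)$ is any fixed sequence of distinct points with shape $\sigma$. Let $K_\sigma$ be the $Q\times Q$ matrix with entries $K(x_t,x_{t'})$ within clusters and $0$ across clusters. Let $K_2$ have entry $-x_{t,j}x_{t,k}\ip{y_j}{y_k}$ when $x_t$ and $x_{t'}$ differ exactly on $\{j,k\}$, and $0$ otherwise. On $\mathcal Y$, Lemma \ref{lem:cov} gives
\[\|K_\sigma-I_Q-K_2\|\le5Q/M\le1/4.\]

To bound $K_2$, fix a unit vector $p\in\R^Q$. We can write $p'K_2p=\sum_{j,k}B_{jk}\ip{y_j}{y_k}$, where $B$ is deterministic and symmetric, with zero diagonal. Consider the function on $\X$
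\[h(z)=\Big(\sum_t|p_t|\prod_{j:\,x_{t,j}=-1}z_j\Big)^2 .\]
Its Fourier coefficient $\hat h(\{j,k\})$ is the sum of $|p_tp_{t'}|$ over ordered pairs whose points differ exactly on $\{j,k\}$. Hence $|B_{jk}|\le\hat h(\{j,k\})/2$.

The function $h$ has mean one and takes values in $[0,Q]$, so $\|h\|_{1+1/L}\le Q^{1/L}\le e$. By (F4), $\|B\|_F\le eL$. Applying (F1) to $B\otimes I_M/(L^2M)$ gives
\[\PP(|p'K_2p|>1/8)\le2e^{-cLM}.\]
A union bound over a $1/4$-net of size $9^Q$ shows that $\|K_2\|\le1/4$, except with probability $e^{-M}$. Outside this exception, on $\mathcal Y$,
\begin{equation}\label{eq:Ksigma}
\tfrac12I_Q\preceq K_\sigma\preceq\tfrac32I_Q .
\end{equation}

On the auxiliary space, $P_Eg$ is independent of $(\varphi,(\omega_j)_{j\in J})$. So given $Y$, the matrix with columns $P_EV_t$ is distributed, in an orthonormal basis of $E$, as $\Gamma K_\sigma^{1/2}$. Here $\Gamma$ is a standard Gaussian matrix of size $\dim E\times Q$. By (F2), the singular values of $\Gamma$ lie in $[\sqrt M/2,2\sqrt M]$, except with probability $e^{-cM}$.

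Finally, $\|\bar V\|^2$ is the minimum of $\|\Gamma K_\sigma^{1/2}p\|^2$ over $\sum_tp_t=1$, and the minimum of $\|p\|^2$ over that set is $1/Q$. With \eqref{eq:Ksigma}, this gives $\mathcal G$.
\end{proof}

\subsubsection{The reflection}
Let $\mathcal H$ be the $\sigma$-field generated by $(y_j,b_j)_{j\in J}$, the vectors $V_t$, and the $U_{t,j}$ with $j\in J\cup\{0\}$. Both $\bar V$ and $\mathcal G$ are $\mathcal H$-measurable.

\begin{lemma}\label{lem:reflect}
On $\mathcal G$, we have $\PP_{\sigma,a}(\hat x\in A\,|\,\mathcal H)\le2e^{-M}$.
\end{lemma}
\begin{proof}
We first describe the conditional law of the remaining variables. Write $N_i=(N_{t,i})_{t\le Q}$. Given $(b,Y)$, the following hold.
\begin{itemize}
\item The joint law of the $V_t$ and the $U_{t,j}$, $j\in J\cup\{0\}$, depends only on $(y_j)_{j\in J}$.
\item For $i\notin J$, $\omega_i-m_i$ has mean zero given $g$, $\varphi$ and the other signs. So the Gaussian vectors $N_i$ are independent of each other and of the variables in the first item.
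\item The covariance of $N_{t,i}$ and $N_{t',i}$ is zero across clusters. Within a cluster it is $\sE[(1-m_i^2)\cos(\alpha_t-\alpha_{t'})]+\mathbf 1\{t=t'\}$. This depends only on the Gram matrix of $y_i$ and $(y_j)_{j\in J}$.
\end{itemize}
Hence, given $\mathcal H$, the triples $T_i=(y_i,b_i,N_i)$, $i\notin J$, are independent. The pair $(y_i,b_i)$ has its prior law, and the law of $N_i$ given that pair depends only on the Gram matrix just mentioned.

Put $e_i=\ip{y_i}{\bar V}$ and $w_i=w_i(\bar V)$. Define a map on triples by
\[\iota(y_i,b_i,N_i)=\Big(y_i-\frac{2e_i}{\|\bar V\|^2}\bar V,\ \ b_i-\lambda e_i,\ \ N_i\Big)\qquad\text{if }w_i\ne0,\]
and let $\iota$ be the identity if $w_i=0$. It is an involution, and it changes the sign of $w_i$.

The map $\iota$ preserves the conditional law of $T_i$. Indeed, it reflects the isotropic Gaussian vector $y_i$, and it shifts $b_i$ within $[-1,1]$ by a function of $y_i$. By \eqref{eq:Vbar}, it also preserves the Gram matrix of $y_i$ and $(y_j)_{j\in J}$.

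The map $\iota$ does not change the answers. When $w_i\neq0$, \eqref{eq:Vbar} shows that it lowers every $U_{t,i}$ by $2e_i$, so $\lambda U_{t,i}-2b_i$ is unchanged for all $t$.

Now condition on $\mathcal H$ and on all the orbits $\{T_i,\iota T_i\}$. The output $\hat x$ is then fixed, and the $T_i$ are independent and uniform on their orbits. Since $w_j=0$ for $j\in J$,
\[\ip{w(\bar V)}{\hat x-\tanh b}=\sum_{i\notin J}w_i(\hat x_i-\tanh b_i).\]
The terms are independent and lie in $[-2,2]$. Because $\tanh'\ge2/5$ on $[-1,1]$, the mean of the $i$-th term is
\[-\tfrac12|w_i|\,\big|\tanh b_i-\tanh(b_i-\lambda e_i)\big|\le-\frac{\lambda\kappa}5|w_i| .\]
By Hoeffding's inequality, the sum exceeds its mean by more than $\sqrt{8dM}$ with probability at most $e^{-M}$.

It remains to count the nonzero $w_i$. Given $\mathcal H$, the variable $e_i/\kappa$ is centered Gaussian with variance $Q\|\bar V\|^2/M\in[1/8,6]$. Also $w_i\ne0$ whenever $|b_i|\le1/2$ and $\kappa\le|e_i|\le2\kappa$. Hence $\sum_i|w_i|\ge cd$, except with probability $e^{-cd}\le e^{-M}$.

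So with conditional probability at least $1-2e^{-M}$,
\[\ip{w(\bar V)}{\hat x-\tanh b}\le-c\lambda\kappa d+\sqrt{8dM}.\]
The hypothesis $\epsilon\sqrt d\ge QL^6$ gives $\lambda\kappa d\ge L^3\sqrt{dQ}$, whereas $\sqrt{dML}\le2L^2\sqrt{dQ}$. For large $d$ the right-hand side is thus below $-\sqrt{6dML}$, and $\hat x\notin A$.
\end{proof}

Lemmas \ref{lem:dom}, \ref{lem:latent} and \ref{lem:reflect} give, for the run on $f$,
\[\PP(\hat x\in A)\le o(1)+2e^{3QL^2}\big(e^{-cM}+2e^{-M}\big)=o(1),\]
because $M\ge QL^3$. This proves the theorem.\qed

\subsection{Proof of Lemma \ref{lem:gibbs}}
For a measure $\mu$ on $\X$, a set $B$ of coordinates and $h\ge0$, let
\[\mathcal E_\mu^B(h)=\inf_{h'}\mu\big(h\log(h/h')-h+h'\big),\]
where $h'>0$ ranges over functions that do not depend on the coordinates in $B$. For a probability measure this is the average conditional entropy of $h$ in the block $B$. When $B$ contains all the coordinates, it is the entropy $\mathrm{Ent}_\mu(h)$.

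For the product measure $\nu_b$, tensorization gives $\mathrm{Ent}_{\nu_b}(h)\le\sum_B\mathcal E_{\nu_b}^B(h)$, with the sum over the blocks. The integrand above is nonnegative, and $\pi_f/\nu_b$ varies by a factor of at most $e^{2\epsilon}$. Therefore
\[\mathrm{Ent}_{\pi_f}(h)\le e^{2\epsilon}\sum_B\mathcal E_{\pi_f}^B(h).\]
If the current law is $h\pi_f$, updating the block $B$ lowers the divergence $\mathrm{Ent}_{\pi_f}(h)$ by exactly $\mathcal E_{\pi_f}^B(h)$. Average over $B$ and use the convexity of the divergence.\qed

\subsection{Proof of Theorem \ref{thm:upper}}
\emph{Learning the proposal.} Let $k=\lceil(1+\epsilon\sqrt s)\Lambda^3\rceil$. Sweep at $k$ independent uniform points, and let $\hat b_i$ be the average of
\[\tfrac12x_i\big(f(x)-f(x^i)\big)=b_i+\tfrac12x_i\big(\xi(x)-\xi(x^i)\big)\in[b_i-\epsilon,b_i+\epsilon].\]
Write $\rho=b-\hat b=\rho'+\rho''$, with $\rho'=b-\PE\hat b$. Then $\rho_i'=-\hat\xi(\{i\})$, so $\|\rho'\|\le\epsilon$ by Bessel's inequality. By Hoeffding's inequality, with probability at least $1-\eta/8$,
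\[\|\rho''\|_\infty\le\tau:=\epsilon\sqrt{6\Lambda/k}\le\sqrt6/\Lambda .\]
We work on this event.

Let $\hat v_i=\cosh^{-2}\hat b_i$. Since $|\rho_i|\le1$, the function $\cosh^{-2}$ varies by a factor of at most $e^2$ between $b_i$ and $\hat b_i$. Assign each coordinate in turn to the currently lightest of $k$ blocks, with weights $\hat v_i$. Then every block $B$ satisfies
\begin{equation}\label{eq:block}
\tau^2\sum_{i\in B}\hat v_i\le\tau^2(1+e^2s/k)\le C/\Lambda .
\end{equation}

\emph{The chain.} Start the block Gibbs sampler from $\nu_{\hat b}$, whose divergence to $\pi_f$ is at most $2d+2$. By Lemma \ref{lem:gibbs} and Pinsker's inequality, $n=\lceil Ck\Lambda\rceil$ exact steps reach total variation error $\eta/2$. Put $\eta'=\eta/(100n)$, so that $\log(1/\eta')\le C\Lambda$.

\emph{One step.} Fix a block $B$ and the coordinates $x_{B^c}$ outside it. Let $\hat\nu$ and $\nu$ be the marginals of $\nu_{\hat b}$ and $\nu_b$ on $B$. The conditional law to be sampled is proportional to $e^F\hat\nu$, where
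\[F(z)=f(z,x_{B^c})-\ip{\hat b_B}z=\ip{\rho_B}z+\xi(z,x_{B^c})+\text{const}.\]
One sweep evaluates $F$ at one point.

The means of $\ip{\rho_B}z$ under $\hat\nu$ and $\nu$ differ by at most $e^2\sum_{i\in B}\hat v_i\rho_i^2\le C$. Apply Hoeffding's inequality to $\ip{\rho_B'}z$, and Bernstein's inequality with \eqref{eq:block} to $\ip{\rho_B''}z$. We obtain a set $\mathcal Z$, of probability at least $1-\eta'$ under both $\hat\nu$ and $\nu$, on which $F$ oscillates by at most
\[R=C(1+\epsilon\sqrt\Lambda).\]
The conditional law gives mass at most $e^2\eta'$ to the complement of $\mathcal Z$.

Draw $z_0\sim\hat\nu$. Then propose $z\sim\hat\nu$ repeatedly, and accept with probability $\min(1,e^{F(z)-F(z_0)-R})$. Suppose that $z_0\in\mathcal Z$. The accepted point then has a law proportional to a measure that is dominated by the target and equal to it on $\mathcal Z$. So its total variation error is at most $e^2\eta'$. Each proposal is accepted with probability at least $e^{-2R}/2$.

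Stop after at most $\lceil2e^{2R}\log(1/\eta')\rceil$ proposals. The error of the step is then at most $10\eta'$. The total error is at most $\eta/8+\eta/2+\eta/10\le\eta$. The number of sweeps is at most $k+Cne^{2R}\Lambda$, as claimed.\qed

\subsection{Proof of Proposition \ref{prop:real}}\label{sec:real}
We first fix some objects that are also used in the next proof. For $0\le t\le t_\star=(u'+3)\sqrt L$, let $\mu_t$ be the probability measure on $\R$ proportional to $e^{t\theta-\theta^2/2}\Pi_1(\mathrm d\theta)$.

By H\ref{H1}, its normalizing constant is at least $e^{-t-1/2}/2$. The weight $e^{t\theta-\theta^2/2}$ is at most $e^{6t}=d^{o(1)}$ on $(-\infty,6]$. Hence
\begin{equation}\label{eq:gap}
\mu_t((1,6))\le d^{-u+o(1)} .
\end{equation}
At $t=t_\star$, the unnormalized mass of $[\sqrt L,2\sqrt L]$ is at least $d$. So the continuous function $t\mapsto\mu_t((1,\infty))$ goes from $o(1)$ at $t=0$ to $1-o(1)$ at $t=t_\star$.

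Fix three smooth functions on $\R$:
\begin{itemize}
\item $\psi$, with values in $[-1,1]$, equal to $-1$ on $(-\infty,3]$ and to $1$ on $[4,\infty)$;
\item $\varpi$, with values in $[0,1]$, equal to $1$ on $[2,5]$ and to $0$ outside $(1,6)$;
\item $\chi$, with values in $[0,1]$, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$.
\end{itemize}
The function $\zeta(\theta)=\sum_i\varpi(\theta_i)^2$ satisfies
\begin{equation}\label{eq:zeta}
\|\nabla\zeta\|^2\le C\zeta,\qquad\|\nabla^2\zeta\|\le C .
\end{equation}

Now take the prior of the proposition. Since $q\le d^{-u}$, the bound \eqref{eq:gap} also holds for the set $(-\infty,6)\setminus\{0\}$. By continuity, choose $z_i\in[0,t_\star]$ such that the odds of $\theta_i\ne0$ under $\mu_{z_i}$ are $e^{2b_i}$. Under $\mu=\bigotimes_i\mu_{z_i}$, the model has law $\nu_b$.

For $h:\X\to\R$, put
\[\Xi_h(\theta)=\chi(4\zeta(\theta))\,h(\psi(\theta))\ \text{ if }\zeta(\theta)<1,\qquad\Xi_h(\theta)=0\ \text{ otherwise}.\]
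On $\{\zeta<1\}$ the vector $\psi(\theta)$ belongs to $\X$ and is locally constant. So $\Xi_h$ is smooth. By \eqref{eq:zeta}, its gradient and Hessian have norm at most $C\|h\|_\infty$.

Let $Th(x)$ be the expectation of $\Xi_h$ under $\mu$, given that the model is $x$. Under this conditioning, with probability at least $1-d^{1-u+o(1)}$, every nonzero coordinate is at least $6$. In that case $\Xi_h(\theta)=h(x)$. Hence the linear map $T$ satisfies $\|Th-h\|_\infty\le\|h\|_\infty/2$ for large $d$, and it is invertible.

Let $h=T^{-1}(e^\xi-1)$, so that $\|h\|_\infty\le4\epsilon\le1/2$. Define
\[\ell(\theta)=\tfrac12\|\theta-z\|^2-\log(1+\Xi_h(\theta)).\]
Then $\|\nabla^2\ell-I_d\|\le C\epsilon$. The posterior probability of the model $x$ is proportional to $\nu_b(x)(1+Th(x))=\nu_b(x)e^{\xi(x)}$.\qed

\subsection{Proof of Theorem \ref{thm:local}}
We use $\mu_t,\psi,\chi,\zeta$ from Section \ref{sec:real}. Choose $t$ with $\mu_t((1,\infty))=1/2$, and let $m=\sqrt d$. Let $v_1,\dots,v_d$ be independent, equal to $\pm1$ with probability $1/(2m)$ each and to $0$ otherwise. Call $v$ \emph{typical} if $0.9m\le\|v\|_1\le2m$. This has probability $1-o(1)$. Set
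\[S(\theta)=\sum_iv_i\psi(\theta_i),\qquad\ell(\theta)=\tfrac12\|\theta-t\mathbf 1\|^2-\lambda\,\chi(\zeta(\theta)/m)\,S(\theta),\]
where now $\lambda=c_1\epsilon$ for a small absolute constant $c_1\le1$.

\emph{Smoothness.} For typical $v$ we have $|S|\le2m$, $\|\nabla S\|\le C\sqrt m$ and $\|\nabla^2S\|\le C$. By \eqref{eq:zeta}, the gradient and Hessian of $\chi(\zeta/m)$ have norms at most $C/\sqrt m$ and $C/m$. So $\|\nabla^2\ell-I_d\|\le C\lambda\le\epsilon$ if $c_1$ is small enough. The hypothesis $Q\ge1$ implies that $\lambda^2m\to\infty$.

\emph{The posterior.} Fix a typical $v$. Let $\mu^v$ be the product measure whose $i$-th factor is proportional to $e^{\lambda v_i\psi}\mu_t$. Let $n(\theta)$ be the number of coordinates in $(1,6)$. By \eqref{eq:gap} and a union bound, there is $\varrho=o(1)$ such that $\mu^v(n\ge k)\le\varrho^k$ for all integers $k\geq1$.

The density of $\Pi_\ell$ with respect to $\mu^v$ is proportional to $\exp(-\lambda(1-\chi(\zeta/m))S)$. This function equals one when $n\le m$ and never exceeds $e^{2m}$. Since $e^{2m}\varrho^m\to0$, we get $\tv(\Pi_\ell,\mu^v)=o(1)$.

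When none of the other coordinates lies in $(1,6)$, the conditional law of $\theta_i$ under $\Pi_\ell$ is exactly the $i$-th factor of $\mu^v$. So one scan from $0$ can be coupled with $\mu^v$ outside an event of probability $\varrho$. This proves (2).

Under $\mu^v$, the variable $S$ has mean $\|v\|_1\tanh\lambda+o(1)\ge0.6\lambda m$ and variance at most $2m$. By Chebyshev's inequality,
\begin{equation}\label{eq:target}
\Pi_\ell(S\ge\lambda m/2)=1-o(1).
\end{equation}

\emph{The algorithm.} Fix its random seed. For a query $\theta$, let $I=\{i:\theta_i\in[2,5]\}$. If $|I|>2m$, then $\chi(\zeta/m)$ vanishes near $\theta$, and the answer does not depend on $v$. Otherwise the answer is determined by $(v_i)_{i\in I}$ and by the integer $\sum_{i\notin I}v_i\psi(\theta_i)\in[-d,d]$.

Prescribe a sequence of $Q$ such integers. Simulate the algorithm with them, reading the entries $v_i$ as they are needed. If the answers become inconsistent, stop with an arbitrary output. The simulation reads at most $2mQ$ entries. The number of nonzero ones among them is stochastically dominated by a binomial variable of mean at most $2Q$. Given what was read, the output $\hat\theta$ is fixed, and the other entries are independent with their original law. So for $0\le\tau\le1$,
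\[\PE\,e^{\tau S(\hat\theta)}\le\exp\big(2Q(e-1)+m(\cosh\tau-1)\big)\le\exp(4Q+m\tau^2).\]
The true run agrees with one of the $(2d+1)^Q$ simulations. Taking $\tau=\lambda/8$ gives
\[\PP\big(v\text{ is typical and }S(\hat\theta)\ge\lambda m/4\big)\le(2d+1)^Q\exp(4Q-\lambda^2m/64)=o(1),\]
provided that $c_0$ is small enough. Averaging over the seed, we find a typical $v$ with $\hat\Pi(S\le\lambda m/4)=1-o(1)$.

Consider the function of $\theta$ that equals $-1$ where $S\le\lambda m/4$, equals $1$ where $S\ge\lambda m/2$, and is affine in $S$ in between. Its Lipschitz constant is at most $C/(\lambda\sqrt m)=o(1)$. With \eqref{eq:target}, this proves (1).\qed

\end{document}
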